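\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Intersections of Random Sets and the Limits of a Binary Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The binary entropy inequality $\alpha_k h(x^k)\geq x^{k-1}h(x)$, conjectured by Yuster and Wakhare and proved by Ho, says that $H(A_k|A_{k-1})\leq\alpha_kH(A_k)$. Here $A_j$ is the AND of $j$ i.i.d.\ bits, $k\geq2$ is an integer, and $\alpha_k\sim(\log k)/k$. We ask how far this strong data processing inequality extends to i.i.d.\ vectors of $n$ bits with arbitrarily dependent coordinates. For every fixed $k$, we show that the best constant tends to the trivial value $1$ as $n\to\infty$. As $k\to\infty$, it keeps the order $k^{-1+o(1)}$ if and only if $n\leq\exp(k^{o(1)})$. If every coordinate equals $1$ with probability at least $p$, then the best dimension-free constant is $1-\Theta_k(p)$ as $p\to0$, and for $k=2$ it is $1-p+O(p^{3/2})$. The examples are built from Gaussian halfspaces, arranged so that an AND behaves like a sum.
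\end{abstract}
\maketitle

\section{Introduction}

The union-closed sets conjecture asks whether every nontrivial finite family closed under unions has an element lying in half of its members. Gilmer \cite{Gil22} obtained the first constant fraction by studying the entropy of the union of two independent random sets. His constant was raised to $\frac{3-\sqrt5}{2}$ in \cite{AHS22,CL22,Saw22}, using an inequality for the binary entropy $h(x):=-x\log x-(1-x)\log(1-x)$ which goes back to Boppana \cite{Bop23}. (All our logarithms are natural.) Yuster \cite{Yus23} conjectured a version for all integer exponents, and Wakhare \cite{Wak25} extended the conjecture to real exponents. It was then proved by Ho.

\begin{thm}[Ho \cite{Ho26}]\label{thm:ho}
Let $k\geq1$ be real and let $\alpha_k$ be the positive solution of $\alpha_k(1+\alpha_k)^{k-1}=1$. Then $\alpha_kh(x^k)\geq x^{k-1}h(x)$ for $0\leq x\leq1$, with equality at $x=\frac1{1+\alpha_k}$.
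\end{thm}

Wakhare showed that $1/k<\alpha_k<1$ for $k>1$ and that $\alpha_k\sim(\log k)/k$. He also pointed out that for integer $k$ the theorem can be read as a strong data processing inequality. If $A_j$ is the AND of the first $j$ terms of a sequence of i.i.d.\ bits, it states that
\begin{equation}\label{eq:sdpi}
H(A_k|A_{k-1})\leq\alpha_kH(A_k).
\end{equation}
So the last input accounts for only a small share of the entropy of an AND. In contrast, for the XOR of fair bits the two entropies are equal.

The constant in \eqref{eq:sdpi} is optimal, but the inequality concerns a single bit, while Gilmer's method is about random sets. This paper studies how much of \eqref{eq:sdpi} remains true for sets. From now on $k\geq2$ is an integer, $X,X_1,X_2,\ldots$ are i.i.d.\ random subsets of $[n]$, and
$$A_j:=X_1\cap\cdots\cap X_j,\qquad A_0:=[n].$$
Taking complements turns each of our statements into one about unions. Let $\beta_k(n)$ be the least constant such that
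\begin{equation}\label{eq:beta}
H(A_k|A_{k-1})\leq\beta_k(n)H(A_k)
\end{equation}
for every law of $X$. Then $\alpha_k=\beta_k(1)\leq\beta_k(2)\leq\cdots\leq1$. For product measures both entropies add over the coordinates, so \eqref{eq:sdpi} holds unchanged. If $X$ is uniform on $\{\{1\},\{2\}\}$, then $H(A_2|A_1)/H(A_2)=2/3$, a little above $\alpha_2\approx0.618$. Our first result is that no constant below $1$ works in all dimensions, however large $k$ is. The letter $c$ always denotes a positive absolute constant.

\begin{thm}\label{thm:collapse}
For all $k\geq2$ and $n\geq1$ we have $\beta_k(n)\leq1-c/\log(2n)$. If $\tau:=(\log n)/k\geq50$, then
\begin{equation}\label{eq:collapse}
\beta_k(n)\geq1-\frac{\log k+2}{\log\tau-\log\log\tau}.
\end{equation}
In particular, $\beta_k(n)\to1$ as $n\to\infty$ for every fixed $k$.
\end{thm}

Thus an intersection of $k$ i.i.d.\ sets can keep almost all of its entropy after any $k-1$ of the sets are revealed. The next result shows that this requires a very large ground set.

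\begin{thm}\label{thm:dimension}
For all $k\geq2$, $n\geq1$ and integers $1\leq j\leq k$,
\begin{equation}\label{eq:dimupper}
\beta_k(n)\leq\alpha_j\,n^{\frac{j-1}{k-1}}.
\end{equation}
If $L:=\min(k,\sqrt{\log n})\geq2$, then
\begin{equation}\label{eq:dimlower}
\beta_k(n)\geq\frac{cL}{k\log L}.
\end{equation}
\end{thm}

The case $n=1$, $j=k$ of \eqref{eq:dimupper} is exactly \eqref{eq:sdpi}.

\begin{cor}\label{cor:threshold}
Let $k\to\infty$ and $n=n(k)$. Then $\beta_k(n)=k^{-1+o(1)}$ if and only if $\log n\leq k^{o(1)}$. Moreover, $\beta_k(n)\to0$ if $\log n=o(k)$, while $\liminf\beta_k(n)\geq\frac{s-2}{s-1}$ if $\log n\geq k^s$ for a fixed $s>2$.
\end{cor}

There are two ways to recover a dimension-free inequality, and our examples limit both. The first is to exclude rare elements. Let $\beta_k^*(p)$ be the least constant that can be used in \eqref{eq:beta} for all $n$ and all $X$ satisfying $\Prob(i\in X)\geq p$ for every $i\in[n]$. Gilmer's method, in the form \cite[Lemma 5.1]{Yus23} combined with Theorem \ref{thm:ho}, leads to $\beta_k^*(p)\leq\min_{j\leq k}\alpha_jp^{1-j}$. This is below $1$ only when $p>0.618\ldots$. In fact any positive $p$ suffices.

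\begin{thm}\label{thm:frequency}
For $k\geq2$ and $0<p<1/2$,
\begin{equation}\label{eq:frequency}
\frac1{1+(k-1)^2p}\leq\beta_k^*(p)\leq\frac1{1+p(1-\sqrt{2p})}.
\end{equation}
In particular, $\beta_2^*(p)=1-p+O(p^{3/2})$ as $p\to0$.
\end{thm}

The second way is to compare with an earlier intersection. For $1\leq g<k$, let $\gamma_{k,g}$ be the least constant such that $H(A_k|A_{k-1})\leq\gamma_{k,g}H(A_{k-g})$ for all $n$ and all $X$.

\begin{thm}\label{thm:lag}
For integers $1\leq g<k$,
\begin{equation}\label{eq:lag}
\frac{c\,(k/g)^{1/4}}{k\log(2k/g)}\leq\gamma_{k,g}\leq\frac{3k\log k}{g(k-g)}.
\end{equation}
\end{thm}

Hence \eqref{eq:sdpi} holds in every dimension, up to an absolute constant factor, once $H(A_k)$ is replaced by $H(A_{\lceil k/2\rceil})$. A long step back is necessary: for $g\leq k/2$, we have $\gamma_{k,g}=k^{-1+o(1)}$ if and only if $g=k^{1-o(1)}$.

The closest earlier construction that we know is that of Alon, Moitra and Sudakov \cite[Theorem 2.6]{AMS13}, which builds on Fox and Loh \cite{FL12} and belongs to the line begun by Behrend \cite{Beh46}. They partition all but $o(N^2)$ edges of $K_N$ into $N^{1+o(1)}$ matchings, each induced in the graph that the matchings form together. Let $X$ be the set of matchings covering a uniformly random vertex. With probability $1-o(1)$, the set $A_2$ is a single matching, and this matching together with one vertex determines the other. Both $H(A_2)$ and $H(A_2|A_1)$ are therefore $(1+o(1))\log N$. Although it is not stated there, their theorem thus implies $\beta_2(n)\to1$, at a rate comparable to \eqref{eq:collapse}, as well as the case $k=2$ of Lemma \ref{lem:prune}. This is the weakest case, since $\beta_k(n)\leq\beta_2(n)$ by Lemma \ref{lem:two}. Our construction covers every $k$, with the control of the dimension that Corollary \ref{cor:threshold} needs.

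Section \ref{sec:def} collects notation and standard facts. Section \ref{sec:gauss} gives the main construction and proves \eqref{eq:collapse}. Section \ref{sec:dilution} modifies it to obtain the other lower bounds. The upper bounds which depend on $n$ are proved in Section \ref{sec:bounded}, and the dimension-free ones in Section \ref{sec:free}. Two quantitative gaps remain. We do not determine the rate at which $\beta_k(n)\to1$ for fixed $k$. We also do not locate the point, between $\log n\approx k$ and $\log n=k^{2+o(1)}$, at which $\beta_k(n)$ stops tending to $0$.

The idea of the construction is to make intersection imitate addition. Each $X_j$ lists the halfspaces, from a fixed collection, which contain a Gaussian vector $a_j$. The normals of the halfspaces in $A_k$ point on average along $a_1+\cdots+a_k$. If the halfspaces are far from the origin, few of them are needed to locate this sum accurately, and so few cannot reveal much else. This resembles the unspecialized phase of the committee machine in statistical physics (see \cite{AMB18}), where the data reveal the average of several hidden vectors before they distinguish the vectors. We use no results from that theory.

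\section{Definitions}\label{sec:def}

The \textbf{frequency} of $i$ is $x_i:=\Prob(i\in X)$. The \textbf{trace entropy} of a fixed set $V\subseteq[n]$ is $\psi(V):=H(X\cap V)$. It is nondecreasing in $V$, and $\psi(\emptyset)=0$. If $Z$ determines $A_{k-1}$ and is independent of $X_k$, then
\begin{equation}\label{eq:trace}
H(A_k|A_{k-1})=H(A_k|Z)=\E\,\psi(A_{k-1}).
\end{equation}
In particular, $H(A_k|A_{k-1})$ is nonincreasing in $k$.

We often use $h(y)\leq y\log(e/y)$, whose right side increases on $[0,1]$. We also need three standard results. The first two can be found in \cite{CT06}, and the third is the fractional form of Shearer's inequality \cite{CGFS86}.
\begin{enumerate}
\item[(F1)] If $a$ is a standard Gaussian vector in $\R^d$ and $\E|a-\hat a|^2\leq d\sigma^2$, then $I(a;\hat a)\geq\frac d2\log(1/\sigma^2)$.
\item[(F2)] Consider a finite memoryless channel and an input law giving mutual information $G$. Draw at most $e^{(1-\eta)mG}$ codewords of length $m$ with i.i.d.\ letters from this law, where $\eta>0$ is fixed. Then a uniformly random message can be decoded with average error probability $o(1)$ as $m\to\infty$.
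\item[(F3)] If a random set $U\subseteq V$ contains each element of the fixed set $V$ with probability at least $y$, then $\E\,\psi(U)\geq y\,\psi(V)$.
\end{enumerate}

Two of our upper bounds only need to be proved for $k=2$.

\begin{lem}\label{lem:two}
Suppose that for every $V\subseteq[n]$, the random subset $X\cap V$ of $V$ satisfies $H(A_2|A_1)\leq\beta H(A_2)$. Then $X$ satisfies $H(A_k|A_{k-1})\leq\beta H(A_k)$ for every $k\geq2$.
\end{lem}
\begin{proof}
Given $A_{k-2}=V$, the sets $X_{k-1}\cap V$ and $X_k\cap V$ are i.i.d. The first is $A_{k-1}$ and their intersection is $A_k$. Averaging over $V$ and using \eqref{eq:trace} gives $H(A_k|A_{k-1})\leq\beta H(A_k|A_{k-2})\leq\beta H(A_k)$.
\end{proof}

\section{Gaussian halfspaces}\label{sec:gauss}

Fix an integer $d\geq2$ and a real $t\geq2$. Let $\varphi$ be the standard Gaussian density, and put
$$x:=\int_t^\infty\varphi(s)\,ds,\qquad\mu:=dx^k.$$
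The usual estimates $\frac t{1+t^2}\varphi(t)\leq x\leq\frac1t\varphi(t)$ give
\begin{equation}\label{eq:tail}
\frac{e^{-t^2/2}}{4t}\leq x\leq\frac{\varphi(t)}t\leq e^{-t^2/2}.
\end{equation}

\begin{defn}\label{def:halfspace}
Let $v_1,\ldots,v_{d^2}$ be the vectors of $d$ orthonormal bases of $\R^d$. The associated \textbf{halfspace set} is
$$X:=\{i\in[d^2]:\langle v_i,a\rangle>t\},$$
where $a$ is a standard Gaussian vector in $\R^d$.
\end{defn}

Every frequency equals $x$. Since $d^2$ hyperplanes cut $\R^d$ into at most $\sum_{j\leq d}\binom{d^2}j\leq(ed)^d$ regions, we have
\begin{equation}\label{eq:regions}
H(X)\leq d\log(ed).
\end{equation}
Let $a_j$ be the Gaussian vector defining $X_j$. Write $a_{<k}:=(a_1,\ldots,a_{k-1})$ and $u:=a_1+\cdots+a_k$. We first bound the information that $A_k$ carries beyond $u$.

\begin{lem}\label{lem:hide}
For any choice of bases,
$$I(A_{k-1};A_k)\leq\frac d2\log k+\mu dk\log(7t).$$
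\end{lem}
\begin{proof}
If $i\in A_k$, then $\langle v_i,u\rangle>kt$. This event is determined by $u$ and has probability $y\leq e^{-kt^2/2}$. By \eqref{eq:tail}, the conditional entropy of the indicator of $\{i\in A_k\}$ given $u$ is therefore at most
$$y\,h(x^k/y)\leq x^k\log\frac{ey}{x^k}\leq x^k\log\left(e(4t)^k\right)\leq kx^k\log(7t).$$
Summing over $i$ gives $H(A_k|u)\leq\mu dk\log(7t)$. Since $I(a_{<k};u)=\frac d2\log k$, the lemma follows from
\[I(A_{k-1};A_k)\leq I(a_{<k};u,A_k)\leq I(a_{<k};u)+H(A_k|u).\qedhere\]
\end{proof}

Next we recover $u$ by adding up the normals indexed by $A_k$. This is the standard linear estimator for one-bit measurements, as in \cite{PVY17}.

\begin{lem}\label{lem:decode}
The bases can be chosen so that
$$H(A_k|A_{k-1})\geq\frac d2\log\frac{\mu t^2}4.$$
\end{lem}
\begin{proof}
Let $F$ be the indicator of $(t,\infty)^k$. The degree one part of its Hermite expansion is $b(s_1+\cdots+s_k)$, where $b=x^{k-1}\varphi(t)\geq tx^k$. Let $F_0$ be $F$ minus this part. If $s,s'$ are jointly Gaussian standard vectors in $\R^k$ whose cross-covariance is $\rho$ times the identity, then Mehler's formula gives
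$$\E\,F_0(s)F_0(s')=\sum_{\ell\neq1}w_\ell\rho^\ell,\qquad w_\ell\geq0,\qquad\sum_{\ell\neq1}w_\ell\leq\E F^2=x^k.$$
Put $s^{(i)}:=(\langle v_i,a_j\rangle)_{j\leq k}$. Each of the $d$ bases contributes $u$ to $\sum_i\langle v_i,u\rangle v_i$, so
$$\sum_{i\in A_k}v_i=\sum_iF(s^{(i)})v_i=bd\,u+\xi,\qquad\xi:=\sum_iF_0(s^{(i)})v_i.$$
The error term satisfies
\begin{equation}\label{eq:noise}
\E|\xi|^2=\sum_{i,i'}\sum_{\ell\neq1}w_\ell\langle v_i,v_{i'}\rangle^{\ell+1}.
\end{equation}

Choose the bases independently from Haar measure. The pairs with $i=i'$ contribute at most $d^2x^k$ to \eqref{eq:noise}, and distinct vectors of the same basis contribute nothing. For vectors of different bases, the odd moments of $\langle v_i,v_{i'}\rangle$ vanish. Its even moments of order at least four are at most the fourth moment, which is $\frac3{d(d+2)}$. The second moment does not occur, because $\ell\neq1$. The average of \eqref{eq:noise} is thus at most $d^2x^k+d^4\cdot3x^k/d^2=4\mu d$. Fix bases with $\E|\xi|^2\leq4\mu d$.

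The vector
$$\hat a:=\frac1{bd}\sum_{i\in A_k}v_i-(a_1+\cdots+a_{k-1})$$
is a function of $(A_k,a_{<k})$. Since $bd\geq t\mu$, it satisfies $\E|\hat a-a_k|^2\leq4d/(\mu t^2)$. By \eqref{eq:trace}, independence and (F1),
\[H(A_k|A_{k-1})=H(A_k|a_{<k})=I(a_k;A_k,a_{<k})\geq I(a_k;\hat a)\geq\frac d2\log\frac{\mu t^2}4.\qedhere\]
\end{proof}

In Lemma \ref{lem:hide} the parameter $\mu$ is multiplied by $\log t$, while in Lemma \ref{lem:decode} it is multiplied by $t^2$. This leaves room to make the first bound small compared with the second.

\begin{proof}[Proof of \eqref{eq:collapse}]
Take $d=\lfloor\sqrt n\rfloor\geq\frac12e^{k\tau/2}$. The quantity $\mu k\log(7t)$ is continuous in $t$, exceeds $1$ at $t=2$, and tends to $0$ as $t\to\infty$. Choose $t>2$ at which it equals $1$. Then $\mu\leq1/2$, so $x\leq e^{-\tau/2}$, and \eqref{eq:tail} gives $\tau\leq t^2+\log(16t^2)$. Since $\log(8\tau)<\tau/2$, this forces $t^2\geq\tau/2$.

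By the two lemmas, $H(A_k|A_{k-1})\geq G_0$ and $I(A_{k-1};A_k)\leq J$, where
$$G_0:=\frac d2\log\frac{t^2}{4k\log(7t)},\qquad J:=\frac d2(\log k+2).$$
The function $t^2/\log(7t)$ increases for $t\geq2$, and $4\log(25\tau)\leq e^2\log\tau$ for $\tau\geq50$. Therefore
$$G_0+J=\frac d2\log\frac{e^2t^2}{4\log(7t)}\geq\frac d2\log\frac{e^2\tau}{4\log(25\tau)}\geq\frac d2\log\frac\tau{\log\tau}.$$
It now suffices to show $\beta_k(n)\geq G_0/(G_0+J)=1-J/(G_0+J)$. This is trivial if $G_0\leq0$. Otherwise it follows from $H(A_k)=H(A_k|A_{k-1})+I(A_{k-1};A_k)$.
\end{proof}

\section{Dilution}\label{sec:dilution}

The remaining examples are obtained by sometimes replacing a random set with the whole ground set.

\begin{defn}
The \textbf{$q$-dilution} of a random set $Y\subseteq[n]$ is the random set $X$ defined by an independent coin toss as follows. With probability $q$ it is \textbf{active} and equals $Y$. Otherwise it equals $[n]$.
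\end{defn}

Write $B_\ell$ for the intersection of the first $\ell$ sets in a sequence of independent copies of $Y$. Let $N$ be the number of active sets among $X_1,\ldots,X_k$, and let $\pi_\ell:=\Prob(N=\ell)=\binom k\ell q^\ell(1-q)^{k-\ell}$. Given $N=\ell$, the set $A_k$ has the law of $B_\ell$, and $X_k$ is active with probability $\ell/k$. Conditioning on the coin tosses therefore gives
\begin{equation}\label{eq:dilute}
H(A_k|A_{k-1})\geq\sum_{\ell=1}^k\frac\ell k\,\pi_\ell\,H(B_\ell|B_{\ell-1}).
\end{equation}

\subsection{Few active sets}
Dilution lets us use a halfspace set designed for $\lambda$ inputs when there are $k\geq\lambda$ inputs. We choose $q$ so that $N<\lambda$ is much rarer than $N=\lambda$. The event $N>\lambda$ is harmless, because each extra active set shrinks the intersection drastically.

\begin{lem}\label{lem:few}
Let $\lambda$ be a sufficiently large integer, let $k\geq\lambda$, and define $q$ by $\frac q{1-q}=\frac{\lambda^4}{k-\lambda+1}$. There is a random set on at most $e^{2\lambda^2}$ points whose $q$-dilution satisfies
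$$H(A_k|A_{k-1})\geq\frac{c\lambda}{k\log\lambda}H(A_k)>0.$$
\end{lem}
\begin{proof}
All asymptotics are as $\lambda\to\infty$, uniformly in $k$. Let $Y$ be the halfspace set of Lemma \ref{lem:decode}, with $\lambda$ in place of $k$, and with $t=\sqrt\lambda$ and $d=\lceil30/(\lambda x^\lambda)\rceil$. Then $30/\lambda\leq\mu\leq31/\lambda$. By \eqref{eq:tail} we have $\log d\sim\lambda^2/2$, so $d^2\leq e^{2\lambda^2}$. Lemmas \ref{lem:hide} and \ref{lem:decode} give
\begin{equation}\label{eq:base}
G:=H(B_\lambda|B_{\lambda-1})\geq d,\qquad H(B_\lambda)=G+O(d\log\lambda)=O(G\log\lambda).
\end{equation}

Write $\pi:=\pi_\lambda$. The ratio $\pi_\ell/\pi_{\ell-1}=\frac{k-\ell+1}\ell\cdot\frac q{1-q}$ decreases in $\ell$ and equals $\lambda^3$ at $\ell=\lambda$. Using also $k\leq\lambda(k-\lambda+1)$, we get
$$\pi_\ell\leq\pi\lambda^{3(\ell-\lambda)}\quad(0\leq\ell\leq k),\qquad\pi\geq\pi_0\geq\exp\left(-\frac{kq}{1-q}\right)\geq e^{-\lambda^5}.$$
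Let $T:=\min(N,\lambda+1)$. Then
\begin{equation}\label{eq:split}
H(A_k)\leq H(T)+\sum_{\ell<\lambda}\pi_\ell H(B_\ell)+\pi H(B_\lambda)+\Prob(N>\lambda)H(A_k|N>\lambda),
\end{equation}
where the last term is absent if $k=\lambda$. Since $\pi\leq\Prob(N\leq\lambda)\leq2\pi$, the first term satisfies
$$H(T)\leq2\pi\log(e/\pi)+2\pi\log(\lambda+1)=O(\pi\lambda^5)=o(\pi d).$$
For $\ell<\lambda$, \eqref{eq:regions} gives $H(B_\ell)\leq\lambda d\log(ed)\leq\lambda^3d$. The second term is therefore at most $2\pi d$. For the last term, every element $i$ has
$$\Prob(i\in A_k,\ N>\lambda)=\sum_{\ell>\lambda}\pi_\ell x^\ell\leq z:=2\pi\lambda^3x^{\lambda+1}.$$
By subadditivity over the $d^2$ elements, that term is at most
$$d^2z\log(e/z)=\pi d\cdot2\lambda^3\mu x\cdot O(\lambda^5)=o(\pi d),$$
because $x\leq e^{-\lambda/2}$. Together with \eqref{eq:base}, these estimates turn \eqref{eq:split} into $H(A_k)=O(\pi G\log\lambda)$. On the other hand, \eqref{eq:dilute} gives $H(A_k|A_{k-1})\geq\frac\lambda k\pi G>0$.
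\end{proof}

\begin{proof}[Proof of \eqref{eq:dimlower}]
If $L$ exceeds a suitable absolute constant, apply Lemma \ref{lem:few} with $\lambda=\lfloor L/2\rfloor$. Otherwise use $\beta_k(n)\geq\alpha_k>1/k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:lag}]
A single element of frequency $1-1/k$ has $H(A_k|A_{k-1})\geq(\log k)/(ek)$ and $H(A_{k-g})\leq\log2$. This settles the case of bounded $k/g$. Otherwise apply Lemma \ref{lem:few} with $\lambda=\lfloor(k/g)^{1/4}\rfloor\leq k/2$. When the last $g$ sets are inactive we have $A_k=A_{k-g}$, so
$$H(A_k)\geq(1-q)^gH(A_{k-g})\geq\exp\left(-\frac{g\lambda^4}{k-\lambda+1}\right)H(A_{k-g})\geq e^{-2}H(A_{k-g}).$$
Substituting this into the lemma gives the claim.
\end{proof}

\subsection{Few inactive sets}
To raise all frequencies to $p$, we take $q=1-p$. An inactive set may then expose the active ones completely, so we need an example in which $H(Y)$ is as small as possible. We obtain it by passing to a random codebook.

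\begin{lem}\label{lem:prune}
Let $k\geq2$ and $\eps>0$. For arbitrarily large $R$ there is a random set $Y$ with
$$H(Y)\leq R,\qquad H(B_k|B_{k-1})\geq(1-\eps)R,\qquad H(B_k)\leq(1+\eps)R.$$
\end{lem}
\begin{proof}
Choose $0<\eta<1$ with $2\eta<\eps(1-\eta)$. By \eqref{eq:collapse}, there is a random set $X\subseteq[n]$ with $G:=H(A_k|A_{k-1})>0$ and $H(A_k)\leq(1+\eta)G$. Let $X^{(m)}$ be the union of $m$ independent copies of $X$ on disjoint ground sets. Let $\mathcal Y=(y_1,\ldots,y_M)$ consist of $M=\lfloor e^{(1-\eta)mG}\rfloor$ independent copies of $X^{(m)}$. For fixed $\mathcal Y$, put $Y:=y_J$ with $J$ uniform in $[M]$. Then $H(Y)\leq R:=\log M$. We estimate the other two entropies on average over $\mathcal Y$, as $m\to\infty$.

The indices $J_1,\ldots,J_k$ of $k$ copies of $Y$ are distinct with probability $1-o(1)$. On that event, and without conditioning on $\mathcal Y$, the sets $y_{J_1},\ldots,y_{J_k}$ are independent copies of $X^{(m)}$. Off that event, the entropy of $B_k$ is at most $mn\log2$. Hence
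$$H(B_k|\mathcal Y)\leq(1+\eta)mG+o(m).$$

Now fix distinct values of $J_1,\ldots,J_{k-1}$, and let $J_k$ be uniform among the other indices. Then $B_{k-1}$ is independent of the other codewords. The pair $(B_{k-1},B_k)$ is the output, on input $y_{J_k}$, of $m$ uses of the channel $y\mapsto(W,W\cap y)$, where $W$ has the law of $A_{k-1}$. With input $X$, this channel has mutual information $G$. By (F2) and Fano's inequality, $H(J_k|B_k,J_1,\ldots,J_{k-1},\mathcal Y)=o(m)$, since repeated indices add only $o(1)$ to the error probability. With \eqref{eq:trace}, this gives
$$H(B_k|B_{k-1},\mathcal Y)=I(J_k;B_k|J_1,\ldots,J_{k-1},\mathcal Y)=R-o(m).$$

For each fixed $\mathcal Y$, both $R-H(B_k|B_{k-1})$ and $H(B_k)-H(B_k|B_{k-1})$ are nonnegative. Their sum has mean at most $2\eta mG+o(m)$, which is below $\eps R$ for large $m$. So some $\mathcal Y$ makes both at most $\eps R$.
\end{proof}

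\begin{proof}[Proof of the lower bound in Theorem \ref{thm:frequency}]
Let $X$ be the $q$-dilution of the set in Lemma \ref{lem:prune}, with $q=1-p$. All its frequencies are at least $p$. Since $H(B_\ell|B_{\ell-1})$ is nonincreasing in $\ell$, \eqref{eq:dilute} gives $H(A_k|A_{k-1})\geq q(1-\eps)R$. Using $H(B_\ell)\leq\ell R$ for $\ell<k$, we also have
$$H(A_k)\leq H(N)+\sum_\ell\pi_\ell H(B_\ell)\leq\log(k+1)+\left(kq-(k-1)q^k+\eps\right)R.$$
Letting $R\to\infty$ and then $\eps\to0$ yields
\[\frac1{\beta_k^*(p)}\leq k-(k-1)(1-p)^{k-1}\leq1+(k-1)^2p.\qedhere\]
\end{proof}

\section{Bounded dimension}\label{sec:bounded}

We first prove \eqref{eq:dimupper}. The case $j=1$ is trivial, so fix $2\leq j\leq k$. Order the ground set so that $x_1\geq\cdots\geq x_n$, and put
$$\theta:=\frac{j-1}{k-1},\qquad w_i:=x_i^{j-1},\qquad w_{n+1}:=0.$$
We compare both entropies with
\begin{equation}\label{eq:Sigma}
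\Sigma:=\sum_{i=1}^n(w_i-w_{i+1})\,\E\,\psi(A_{k-j}\cap[i]).
\end{equation}
The first comparison is the chain rule argument of Gilmer, Chase--Lovett and Yuster \cite{Gil22,CL22,Yus23}, applied conditionally on $A_{k-j}$.

\begin{lem}\label{lem:gilmer}
We have $\Sigma\leq\alpha_jH(A_k|A_{k-j})$.
\end{lem}
\begin{proof}
The derivative of $s\mapsto e^sh(e^{-s})$ is $-\log(1-y)/y$ at $y=e^{-s}$, so this function is concave on $[0,\infty)$. Let $y_1,\ldots,y_j\in(0,1]$ have geometric mean $y$. Concavity and Theorem \ref{thm:ho} give
$$\frac1j\sum_{l=1}^j\frac{h(y_l)}{y_l}\leq\frac{h(y)}y\leq\alpha_j\frac{h(y^j)}{y^j}.$$
Multiplying by $y^j$ and using continuity, we obtain on all of $[0,1]^j$ that
\begin{equation}\label{eq:multi}
\frac1j\sum_{l=1}^jh(y_l)\prod_{l'\neq l}y_{l'}\leq\alpha_jh(y_1\cdots y_j).
\end{equation}

Fix $V$ and $i\in V$, and take $y_l:=\Prob(i\in X_l\mid X_l\cap V\cap[i-1])$. These variables are i.i.d.\ with mean $x_i$, and $\E\,h(y_l)=\psi(V\cap[i])-\psi(V\cap[i-1])$. Conditioning reduces entropy, so the term for $i$ in the chain rule for $H(A_j\cap V)$ is at least $\E\,h(y_1\cdots y_j)$. Taking expectations in \eqref{eq:multi} and summing by parts gives
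$$\alpha_jH(A_j\cap V)\geq\sum_{i=1}^nw_i\bigl(\psi(V\cap[i])-\psi(V\cap[i-1])\bigr)=\sum_{i=1}^n(w_i-w_{i+1})\psi(V\cap[i]).$$
Finally, average over $V$ with the law of $A_{k-j}$.
\end{proof}

The dimension enters only in the second comparison.

\begin{lem}\label{lem:project}
We have $\E\,\psi(A_{k-1})\leq n^\theta\,\Sigma$.
\end{lem}
\begin{proof}
Both sides are linear in $\psi$. Decomposing $\psi$ into its level sets, we may replace it by the indicator of an upward closed family $\mathcal U$ with $\emptyset\notin\mathcal U$. Put
$$P_i:=\Prob(A_{k-1}\cap[i]\in\mathcal U),\qquad Q_i:=\Prob(A_{k-j}\cap[i]\in\mathcal U),\qquad\delta_i:=P_i-P_{i-1}.$$
We may assume $P_n>0$. Note that $P_0=0$ and $0\leq\delta_i\leq\Prob(i\in A_{k-1})=x_i^{k-1}$, so $w_i\geq\delta_i^\theta$.

We claim that $Q_i\geq P_i^{1-\theta}$ whenever $P_i>0$. This is a case of Finner's inequality \cite{Fin92}, and we include the proof. Condition on the event $A_{k-1}\cap[i]\in\mathcal U$. For $0\leq l\leq k-1$, let $D_l$ be the relative entropy of the conditional law of $(X_1,\ldots,X_l)$ with respect to its original law. The conditional law is exchangeable, so its joint entropy is concave in $l$, and hence $D_l$ is convex in $l$. We have $D_0=0$ and $D_{k-1}=\log(1/P_i)$. The conditioning forces $A_{k-j}\cap[i]\in\mathcal U$, so
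$$\log(1/Q_i)\leq D_{k-j}\leq\frac{k-j}{k-1}D_{k-1}=(1-\theta)\log(1/P_i),$$
as claimed.

It follows that $Q_i\geq P_iP_n^{-\theta}$ for every $i$. Summation by parts and the power mean inequality now give
\[\sum_i(w_i-w_{i+1})Q_i\geq P_n^{-\theta}\sum_iw_i\delta_i\geq P_n^{-\theta}\sum_i\delta_i^{1+\theta}\geq n^{-\theta}P_n.\qedhere\]
\end{proof}

By \eqref{eq:trace} and the last two lemmas, $H(A_k|A_{k-1})\leq\alpha_jn^\theta H(A_k|A_{k-j})\leq\alpha_jn^\theta H(A_k)$. This completes the proof of Theorem \ref{thm:dimension}.

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Take $j=1+\lfloor(k-1)/\log(3n)\rfloor$ in \eqref{eq:dimupper}, so that $1/k<\beta_k(n)\leq e\alpha_j$. Since $\alpha_j\sim(\log j)/j$, the upper bound is $o(1)$ when $\log n=o(k)$, and it is $k^{-1+o(1)}$ when $\log n\leq k^{o(1)}$. If instead $\log n\geq k^\delta$ along a subsequence, for a fixed $0<\delta<1$, then \eqref{eq:dimlower} gives $\beta_k(n)\geq k^{-1+\delta/2-o(1)}$ along it. The last assertion follows from \eqref{eq:collapse}, since there $\tau\geq k^{s-1}$.
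\end{proof}

When $n$ is much larger than exponential in $k$, the bound \eqref{eq:dimupper} is trivial. In that range we count prediction errors instead.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:collapse}]
By Lemma \ref{lem:two} we may take $k=2$. Put $I:=I(X_1;A_2)$. We must show that $H(A_2)=O(I\log(2n))$.

Let $C_i$ be the indicator of $\{i\in A_2\}$, and let $\rho_i:=\Prob(C_i=1|C_{<i})$. Given $C_{<i}$, the pair $(X_1,X_2)$ is exchangeable, so $\Prob(i\in X_1|C_{<i})\leq(1+\rho_i)/2$. The event $C_i=1$ forces $i\in X_1$. Therefore
$$I(X_1;C_i|C_{<i})\geq\E\left[\rho_i\log\frac2{1+\rho_i}\right]\geq\frac12\E[\rho_i(1-\rho_i)]\geq\frac14\E\min(\rho_i,1-\rho_i).$$
Predict $C_1,C_2,\ldots$ in turn, always guessing the likelier value, with a fixed rule for ties. Summing the last display shows that the expected number of errors is at most $4I$.

Let $S$ be the outcome on which no error is made, and put $\eps:=\Prob(A_2\neq S)\leq4I$. Any other outcome is determined by its list of errors. We can write this list in a prefix code over $2n$ letters, where each letter gives the position of one error and says whether it is the last. Hence
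$$H(A_2)\leq h(\eps)+4I\log(2n).$$
If $\eps=0$ or $\eps\geq(4n)^{-4}$, then $h(\eps)=O(\eps\log(2n))$ and we are done.

Suppose that $0<\eps<(4n)^{-4}$. We have $1-x_i\leq\eps$ for $i\in S$ and $x_i^2\leq\eps$ for $i\notin S$. Thus $\Prob(X_1\neq S)\leq n\sqrt\eps\leq\eps^{1/4}/4$. If $A_2\neq S$, then $X_1\neq S$ or $X_2\neq S$, so $\Prob(X_1\neq S|A_2\neq S)\geq1/2$. The relative entropy of a Bernoulli law of mean $y$ with respect to one of mean $y'$ is at least $y\log(1/y')-\log2$. Consequently
$$I\geq\eps\left(\frac12\log\frac4{\eps^{1/4}}-\log2\right)=\frac\eps8\log\frac1\eps\geq\frac{h(\eps)}{16},$$
which finishes the proof.
\end{proof}

\section{Dimension-free inequalities}\label{sec:free}

If no element is rare, then repeated intersections with independent sets expose a known part $U$ of a hidden set $X_0$. Inside $U$, intersecting with $X_0$ conceals nothing. This observation gives the sharp first order term in Theorem \ref{thm:frequency} for $k=2$.

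\begin{proof}[Proof of the upper bound in Theorem \ref{thm:frequency}]
By Lemma \ref{lem:two} we may take $k=2$. Put $I:=I(X_1;A_2)$ and $G:=H(A_2|A_1)$, so that $H(A_2)=G+I$. Let $X',X_0,X_1,\ldots,X_r$ be independent copies of $X$, and define
$$Z:=(X_0\cap X_1,\ldots,X_0\cap X_r),\qquad U:=\bigcup_{l=1}^r(X_0\cap X_l),\qquad C:=X_0\cap X'.$$
Since $U\subseteq X_0$, the set $X'\cap U=C\cap U$ is a function of $(C,Z)$. As $X'$ is independent of $Z$,
$$\E\,\psi(U)=I(X';X'\cap U|Z)\leq I(X';C,Z)=I+I(X';Z|C).$$
The entries of $Z$ are independent given $X_0$, so
$$I(X';Z|C)\leq I(X',C;Z)\leq I(X',X_0;Z)=I(X_0;Z)\leq rI.$$
Given $X_0$, each of its elements lies in $U$ with probability at least $1-(1-p)^r\geq rp(1-rp/2)$. Applying (F3) and $\E\,\psi(X_0)=G$, we conclude that
$$(r+1)I\geq\E\,\psi(U)\geq rp(1-rp/2)G.$$
Take $r=\lfloor\sqrt{2/p}\rfloor$. Both $\frac1{r+1}$ and $\frac{rp}2$ are at most $\sqrt{p/2}$, so $I\geq p(1-\sqrt{2p})G$, as required.
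\end{proof}

For the last inequality, we show that a few intersections of $k-g$ sets determine all $k$ intersections of $k-1$ sets. The tool is a completely separating system in the sense of Dickson \cite{Dic69}.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:lag}]
Put $\sigma:=g(k-g)/k^2\leq1/4$ and $r:=\lceil2\sigma^{-1}\log k\rceil\leq3\sigma^{-1}\log k$. For distinct $l,l'\in[k]$, a uniformly random $(k-g)$-subset of $[k]$ contains $l'$ but not $l$ with probability at least $\sigma$. Since $k(k-1)e^{-\sigma r}<1$, there are $(k-g)$-subsets $T_1,\ldots,T_r$ which separate every ordered pair in this way.

Write $A_T:=\bigcap_{l\in T}X_l$ and $Z:=(A_{T_1},\ldots,A_{T_r})$. The sets $T_s$ which miss $l$ have union $[k]\setminus\{l\}$. So $Z$ determines every $A_{[k]\setminus\{l\}}$, and hence also $A_k$. By the independence of $X_1,\ldots,X_k$,
$$rH(A_{k-g})\geq H(Z)\geq\sum_{l=1}^kI(X_l;Z)\geq\sum_{l=1}^kI(X_l;A_{[k]\setminus\{l\}},A_k)=kH(A_k|A_{k-1}).$$
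Therefore $\gamma_{k,g}\leq r/k\leq\frac{3k\log k}{g(k-g)}$.
\end{proof}

\begin{thebibliography}{CGFS86}

\bibitem[AHS22]{AHS22} R.~Alweiss, B.~Huang, and M.~Sellke, \emph{Improved lower bound for Frankl's union-closed sets conjecture}, arXiv:2211.11731 (2022).

\bibitem[AMB+18]{AMB18} B.~Aubin, A.~Maillard, J.~Barbier, F.~Krzakala, N.~Macris, and L.~Zdeborov\'a, \emph{The committee machine: Computational to statistical gaps in learning a two-layers neural network}, arXiv:1806.05451 (2018).

\bibitem[AMS13]{AMS13} N.~Alon, A.~Moitra, and B.~Sudakov, \emph{Nearly complete graphs decomposable into large induced matchings and their applications}, J. Eur. Math. Soc. \textbf{15} (2013), 1575--1596. Numbering as in arXiv:1111.0253.

\bibitem[Beh46]{Beh46} F.~A. Behrend, \emph{On sets of integers which contain no three terms in arithmetical progression}, Proc. Nat. Acad. Sci. U.S.A. \textbf{32} (1946), 331--332.

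\bibitem[Bop23]{Bop23} R.~B. Boppana, \emph{A useful inequality for the binary entropy function}, arXiv:2301.09664 (2023).

\bibitem[CGFS86]{CGFS86} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, \emph{Some intersection theorems for ordered sets and graphs}, J. Combin. Theory Ser. A \textbf{43} (1986), 23--37.

\bibitem[CL22]{CL22} Z.~Chase and S.~Lovett, \emph{Approximate union closed conjecture}, arXiv:2211.11689 (2022).

\bibitem[CT06]{CT06} T.~M. Cover and J.~A. Thomas, \emph{Elements of information theory}, second ed., Wiley, 2006.

\bibitem[Dic69]{Dic69} T.~J. Dickson, \emph{On a problem concerning separating systems of a finite set}, J. Combin. Theory \textbf{7} (1969), 191--196.

\bibitem[Fin92]{Fin92} H.~Finner, \emph{A generalization of H\"older's inequality and some probability inequalities}, Ann. Probab. \textbf{20} (1992), 1893--1901.

\bibitem[FL12]{FL12} J.~Fox and P.-S. Loh, \emph{On a problem of Erd\H{o}s and Rothschild on edges in triangles}, Combinatorica \textbf{32} (2012), 619--628.

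\bibitem[Gil22]{Gil22} J.~Gilmer, \emph{A constant lower bound for the union-closed sets conjecture}, arXiv:2211.09055 (2022).

\bibitem[Ho26]{Ho26} B.~S. Ho, \emph{A generalization of Boppana's entropy inequality}, arXiv:2601.19327 (2026).

\bibitem[PVY17]{PVY17} Y.~Plan, R.~Vershynin, and E.~Yudovina, \emph{High-dimensional estimation with geometric constraints}, Inf. Inference \textbf{6} (2017), 1--40.

\bibitem[Saw22]{Saw22} W.~Sawin, \emph{An improved lower bound for the union-closed set conjecture}, arXiv:2211.11504 (2022).

\bibitem[Wak25]{Wak25} T.~Wakhare, \emph{Iterated entropy derivatives and binary entropy inequalities}, J. Approx. Theory \textbf{307} (2025), 106143; arXiv:2312.14743.

\bibitem[Yus23]{Yus23} R.~Yuster, \emph{Almost $k$-union closed set systems}, arXiv:2302.12276 (2023).

\end{thebibliography}

\end{document}
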